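# The discontinuity sets of hemicontinuous monotone operators on closed convex sets, with applications

Claude

*Autonomous unpublished manuscript*

## Abstract

Theorems on monotone variational inequalities over a closed convex subset $C$ of a real Hilbert space $H$ often assume only that the operator is hemicontinuous. For $C=H$ this is known to imply demicontinuity. We study what it implies on a proper subset. When $C$ has a non-support point, we characterize the sets on which a hemicontinuous monotone operator can fail to be demicontinuous. This covers every $C$ with nonempty interior and, for separable $H$, every $C$ lying in no closed hyperplane. For arbitrary $C$, we find all points at which demicontinuity is automatic. It is automatic on all of $C$ exactly when $C=H$, or $\dim C\le1$, or $H$ is a plane and $C$ is locally a polygon. We also prove norm continuity on a dense $G_\delta$ set whenever $C$ lies in no closed hyperplane. On a closed ball, the possible sets are exactly the meagre $F_\sigma$ subsets of the sphere, and the same is true for hemicontinuous pseudocontractive self-mappings.

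**MSC:** Primary 47H05; secondary 47J20; 26B05

**Keywords:** monotone operator; hemicontinuity; demicontinuity; support point; pseudocontractive mapping; Hilbert space

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $F:C\to H$ be monotone. The associated variational inequality asks for $x^*\in C$ with

$$\langle Fx^*,x-x^*\rangle\ge0,\qquad\forall x\in C. \tag{1.1}$$

Zhou, Zhou and Feng [1] proved that a regularized projection method converges strongly for a solvable problem (1.1) when $F$ is hemicontinuous and generalized Lipschitz continuous. They deduced a convergence theorem for hemicontinuous pseudocontractive self-mappings of bounded closed convex sets. They also recall that hemicontinuity and demicontinuity coincide for monotone operators defined on all of $H$. On a proper subset the two notions can differ.

**Example 1.1** Let $C=\{(s,t)\in\mathbb R^2:t\ge s^2\}$. Put $F(0,0)=0$, and elsewhere let $F=(4s^3/t,-s^4/t^2)$, the gradient of the convex function $s^4/t$. Then $F$ is monotone and is continuous on every segment in $C$. However, $F(s,s^2)\to(0,-1)$ as $s\to0$.

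**Example 1.2** Let $\dim H=\infty$, $z\ne0$ and $C=z^\perp$, and let $\ell$ be a discontinuous linear functional on $C$. Then $Fx=\ell(x)z$ is monotone, hemicontinuous and nowhere demicontinuous.

In 1964, Kato [2] showed that a locally bounded hemicontinuous monotone operator is demicontinuous if the feasible directions are dense at every point of its domain. In 1967 he removed the boundedness assumption for open domains [3]. No closed convex set other than $H$ meets either hypothesis.

Kenderov proved that a monotone operator on an Asplund space is norm continuous on a dense $G_\delta$ subset of the interior of its domain; see [4]. Verona [5], Rainwater [6] and Verona and Verona [7] obtained results of this kind with the set of non-support points in place of the interior. None of these results says what happens at support points.

On the other hand, the discontinuity sets of real functions on $\mathbb R^d$ that are continuous on every line have been studied in detail. Slobodnik [8] found necessary conditions, and Banakh and Maslyuchenko [9] gave a characterization. For convex functions, Gale, Klee and Rockafellar [10] showed that automatic upper semicontinuity on a closed convex subset of $\mathbb R^d$ is equivalent to local polyhedrality of the set.

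**Question** On which subsets of $C$ can a hemicontinuous monotone operator fail to be demicontinuous? In particular, for which $C$ does Kato's theorem remain true?

Theorem 3.2 answers the first question for every $C$ that has a non-support point. Theorem 3.3 answers the second for every $C$, point by point. In contrast with [10], polyhedrality helps only in the plane: a half-space of $\mathbb R^3$ already carries a counterexample. Theorem 3.1 proves generic norm continuity on every $C$ lying in no closed hyperplane, even if all points of $C$ are support points. To our knowledge, these results are new.

Section 2 collects definitions and elementary lemmas, and Section 3 contains the main results. Section 4 makes the characterization explicit for strictly convex and planar sets, and treats polyhedra and pseudocontractive mappings.

## 2 Preliminaries

We write $\to$ and $\rightharpoonup$ for strong and weak convergence, $B(x,r)$ for an open ball, and $P_C$ for the metric projection. The symbols $\operatorname{int}C$ and $\partial C$ refer to the topology of $H$. For subsets of $C$, the words *open* and *dense* refer to the relative topology unless we say otherwise. The normal cone at $x\in C$ is

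$$N_C(x)=\{n\in H:\langle n,w-x\rangle\le0,\ \forall w\in C\}.$$

A point $x\in C$ is a *support point* if $N_C(x)\ne\{0\}$. The set of support points is denoted by $S$.

An operator $F:C\to H$ is called

(i) *monotone* if $\langle Fx-Fy,x-y\rangle\ge0$ for all $x,y\in C$, and *strongly monotone* if $F-\eta I$ is monotone for some $\eta>0$;

(ii) *hemicontinuous* if it is weakly continuous on every segment in $C$;

(iii) *demicontinuous at $x$* if $Fx_k\rightharpoonup Fx$ whenever $x_k\to x$ in $C$;

(iv) *generalized Lipschitz continuous* if $\|Fx-Fy\|\le c(1+\|x-y\|)$ for some $c$ and all $x,y\in C$;

(v) a *gradient* if there is a continuous $f:C\to\mathbb R$ with $f(w)-f(x)=\int_0^1\langle F(x+t(w-x)),w-x\rangle\,dt$ for all $x,w\in C$.

A mapping $T$ is *pseudocontractive* if $I-T$ is monotone. We put

$$\Delta(F)=\{x\in C:F\text{ is not demicontinuous at }x\}.$$

In finite dimensions this is the usual discontinuity set. Weakly convergent sequences are bounded. Hence a hemicontinuous operator is bounded on each segment, and every operator is bounded near each point outside $\Delta(F)$.

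**Lemma 2.1** (see [11]) *A monotone operator $F:C\to H$ is bounded near each point of $\operatorname{int}C$.*

**Lemma 2.2** *The following statements hold.*

(C1) *If $y=P_Cp$ and $n=p-y$, then $n\in N_C(y)$ and $\langle n,p-c\rangle\ge\|n\|^2$ for all $c\in C$.*

(C2) *$S$ is dense in $\partial C$, and $S=\partial C$ if $\operatorname{int}C\neq\emptyset$.*

(C3) *If $y_k\to y$, $n_k\in N_C(y_k)$ and $n_k\rightharpoonup n$, then $n\in N_C(y)$.*

(C4) *If $o\in C\setminus S$ and $0\ne n\in N_C(y)$, then $\langle n,y-o\rangle>0$.*

(C5) *If $H$ is separable and $C$ lies in no closed hyperplane, then $C\setminus S\neq\emptyset$.*

*Proof* Statements (C1)–(C3) are standard. In (C4), equality would give $n\in N_C(o)$. For (C5), take a dense sequence $\{c_k\}$ in $C$ and a convergent convex combination $o=\sum\lambda_kc_k$ with all $\lambda_k>0$. A normal vector at $o$ is orthogonal to every $c_k-o$, so it is zero. $\square$

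The next lemma is Minty's classical argument.

**Lemma 2.3** *Let $F:C\to H$ be hemicontinuous and monotone. If $x_k\to x$ and $Fx_k\rightharpoonup v$, then $v-Fx\in N_C(x)$. In particular, $F$ is demicontinuous at every non-support point near which it is bounded.*

*Proof* Let $w\in C$ and $w_t=x+t(w-x)$, $0<t\le1$. Letting $k\to\infty$ in $\langle Fw_t-Fx_k,w_t-x_k\rangle\ge0$ gives $\langle Fw_t-v,w-x\rangle\ge0$. Now let $t\to0$. $\square$

**Lemma 2.4** *Let $K\subset C$ be nonempty and closed, and let $A_m\subset C\setminus K$, $m\geq1$, be sets whose closures contain $K$. Then there are $Y_m\subset A_m$ with the following properties.*

(a) *Every point of $K$ is within $2/m$ of $Y_m$.*

(b) *Closed balls with distinct centres $y\in Y_m$ and radii at most $\frac13\operatorname{dist}(y,K)$ miss $K$, lie within $1/(3m)$ of $K$, and are at least $1/(3m)$ apart.*

*Proof* Take a maximal $1/m$-separated subset of $K$. Replace each of its points by a point of $A_m$ at distance less than $1/(4m)$. $\square$

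The following notion adapts the $\ell$-miserable sets of [9].

**Definition 2.1** Let $\Sigma\subset C$. A closed set $K\subset C$ is *$\Sigma$-thin* if there is an open set $G\subset C$ such that

(T1) $K\subset\overline{G\cap\Sigma}$;

(T2) for all $x\in K$ and $w\in C$, the segment $[x,x+t(w-x)]$ misses $G$ for some $t>0$.

Thus $K$ can be approached through $G\cap\Sigma$, but not through $G$ along a segment. Note that $K\cap G=\emptyset$.

**Lemma 2.5** *Let $x\in C$ and $\Sigma\subset C$. Suppose that for no $r>0$ is $\Sigma\cap B(x,r)$ covered by finitely many rays from $x$. Then $\{x\}$ is $\Sigma$-thin.*

*Proof* Choose $y_k\in\Sigma\setminus\{x\}$ with $y_k\to x$ and with distinct directions $(y_k-x)/\|y_k-x\|$. After passing to a subsequence, these directions lie in pairwise disjoint open subsets $O_k$ of the unit sphere. Let $G$ consist of all $w\in C$ such that, for some $k$, we have $\|w-x\|>\frac12\|y_k-x\|$ and the direction of $w-x$ lies in $O_k$. Then (T1) and (T2) hold. $\square$

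## 3 Main results

We first prove generic continuity. We then construct discontinuous operators, and show that the construction yields every possible discontinuity set.

**Lemma 3.1** *Assume that $C$ lies in no closed hyperplane, and let $F:C\to H$ be hemicontinuous and monotone. Let $U\subset C$ be open and let $Q\subset H$ be bounded, closed and convex. If $U\cap F^{-1}(Q)$ is dense in $U$, then $F(U)\subset Q$.*

*Proof* Fix $x\in U$ and $a,b\in C$. For small $t>0$ the point $y_t=(1-t)x+\frac t2(a+b)$ lies in $U$. By density, weak compactness of $Q$ and Lemma 2.3, there is $v_t\in Q$ with $v_t-Fy_t\in N_C(y_t)$. Since $y_t\pm\frac t2(a-b)\in C$, this normal cone is orthogonal to $a-b$. Therefore

$$\langle Fy_t,a-b\rangle\le\sup_{v\in Q}\langle v,a-b\rangle .$$

Letting $t\to0$ gives the same inequality for $Fx$. The nonnegative multiples of the vectors $a-b$ form a dense subspace of $H$, and $Q$ is bounded. Hence $Fx\in Q$. $\square$

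**Theorem 3.1** *Assume that $C$ lies in no closed hyperplane, and let $F:C\to H$ be hemicontinuous and monotone. Then $F$ is locally bounded on a dense open subset of $C$, and is norm continuous at each point of a dense $G_\delta$ subset of $C$.*

*Proof* Let $U\subset C$ be nonempty and open. By Baire's theorem, some set $\{\|F\|\le m\}$ is dense in a nonempty open $U'\subset U$. By Lemma 3.1, $\rho=\sup_{U'}\|F\|$ is finite. This proves the first assertion.

Suppose that $\rho>0$, and let $0<\delta<\rho$. Choose $x\in U'$ with $\|Fx\|>\rho-\delta$, and put $e=Fx/\|Fx\|$. The set $Q=\{v:\|v\|\le\rho,\ \langle v,e\rangle\le\rho-\delta\}$ does not contain $Fx$. By Lemma 3.1, some nonempty open $U''\subset U'$ misses $F^{-1}(Q)$. On $U''$ we have $\|Fy-\rho e\|^2\le2\rho\delta$.

Thus, for each $m$, the points having a neighbourhood on which $F$ oscillates by less than $1/m$ form a dense open set. The intersection of these sets is the required $G_\delta$ set. $\square$

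**Remark 3.1** The last part of the proof is the usual slicing argument for Kenderov's theorem [4]. Lemma 3.1 makes it available on sets such as the nonnegative cone of $\ell^2(\Gamma)$, $\Gamma$ uncountable, which have no non-support points. Example 1.2 shows that the hypothesis on $C$ cannot be dropped.

**Lemma 3.2** *Let $\Sigma\subset S$, let $K$ be a nonempty $\Sigma$-thin set, and let $\theta>0$. For each $y\in\Sigma\setminus K$ choose $n_y\in N_C(y)$. Then there is a hemicontinuous $V:C\to H$ with the following properties.*

(a) *$V+\theta I$ is monotone, and $V$ is the gradient of a function with values in $[0,\theta]$.*

(b) *$V=0$ on $K$, and $V$ is norm continuous at each point of $C\setminus K$.*

(c) *Each $x\in K$ is the limit of points $y_k\in\Sigma\setminus K$ with $Vy_k=n_{y_k}$.*

(d) *$\sup_C\|V\|\le\theta+\sup_y\|n_y\|$.*

*Proof* Take $G$ from Definition 2.1. Apply Lemma 2.4 with $A_m=G\cap\Sigma$, and put $Y=\bigcup_m Y_m$. The set $Y$ has no accumulation point outside $K$. Hence we can choose radii

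$$0<r_y\le\tfrac13\min\{1,\operatorname{dist}(y,K),\operatorname{dist}(y,Y\setminus\{y\})\},\qquad y\in Y,$$

with $C\cap B(y,r_y)\subset G$. The corresponding closed balls are pairwise disjoint. By Lemma 2.4(b), they form a locally finite family in $H\setminus K$.

For $y\in Y$, choose a smooth convex $\psi_y:\mathbb R\to\mathbb R$ that vanishes on $(-\infty,-\theta r_y^2/2]$ and satisfies $0\le\psi_y'\le1$ and $\psi_y'(0)=1$. Define

$$g_y(x)=\psi_y\Big(\langle n_y,x-y\rangle-\frac\theta2\|x-y\|^2\Big). \tag{3.1}$$

Then $\nabla g_y(y)=n_y$ and $\nabla^2g_y\ge-\theta I$.

On $C$ we have $\langle n_y,x-y\rangle\le0$. Thus $g_y$ and $\nabla g_y$ vanish on $C\setminus B(y,r_y)$, and

$$0\le g_y\le\theta r_y^2/2,\qquad\|\nabla g_y\|\le\|n_y\|+\theta\quad\text{on }C. \tag{3.2}$$

Put $g=\sum_yg_y$ and $V=\sum_y\nabla g_y$ on $C$. Near a point of $C\setminus K$, at most one term is nonzero. This gives (b), and (c) and (d) follow from Lemma 2.4(a) and (3.2). Also, $0\le g\le\theta$ and $g\le\theta\operatorname{dist}(\cdot,K)^2$, so $g$ is continuous.

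Consider a segment in $C$. Near a point of the segment outside $K$, the pair $(g,V)$ agrees with some $(g_y,\nabla g_y)$ or with zero. Near a point in $K$, both vanish on the segment by (T2). Hence $V$ is continuous along the segment and is the gradient of $g$ there, and $V+\theta I$ is locally monotone along it. Local monotonicity along a segment implies monotonicity along it, which proves (a). $\square$

Suppose now that $C$ has a non-support point $o$. For $\varepsilon>0$ define

$$S_\varepsilon=\{y\in C:\langle n,y-o\rangle\ge\varepsilon\text{ for some }n\in N_C(y)\text{ with }\|n\|\le1\}.$$

By (C4), $S=\bigcup_{\varepsilon>0}S_\varepsilon$.

**Theorem 3.2** *Assume that $C$ has a non-support point $o$. For $D\subset C$, the following are equivalent.*

(i) *$D=\Delta(F)$ for some hemicontinuous monotone $F:C\to H$.*

(ii) *$D=K_0\cup\bigcup_{j\ge1}K_j$, where $K_0$ is $S$-thin and each $K_j$, $j\ge1$, is $S_{\varepsilon_j}$-thin for some $\varepsilon_j>0$. The sets may be empty.*

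(iii) *$D=\Delta(F)$ for a hemicontinuous, strongly monotone gradient $F$ that is norm continuous at each point of $C\setminus D$.*

*Moreover, $F$ in (i) can be taken locally bounded if and only if (ii) holds with $K_0=\emptyset$. In that case, for every $\tau>0$, the operator in (iii) can be chosen with $\sup_C\|F-I\|\le\tau$, so that it is generalized Lipschitz continuous.*

*Proof* We may assume that $o=0$. Clearly (iii) implies (i).

(ii) $\Rightarrow$ (iii). Apply Lemma 3.2 to $K_0$ with $\theta=\frac14$ and $\|n_y\|=1/\operatorname{dist}(y,K_0)$, obtaining $V_0$. For $j\ge1$, apply it to $K_j$ with $\theta=1$, $\|n_y\|\le1$ and $\langle n_y,y\rangle\ge\varepsilon_j$, obtaining $V_j$ with $\|V_j\|\le2$. Put $V_j=0$ if $K_j=\emptyset$. Choose $\tau_j>0$ with $\sum\tau_j\le\min\{\frac14,\frac\tau2\}$, and define

$$F=I+V_0+\sum_{j\ge1}\tau_jV_j. \tag{3.3}$$

The series and the corresponding series of potentials converge uniformly. Thus $F$ is a hemicontinuous gradient, is norm continuous at each point outside $D$, and $F-\frac12I$ is monotone. If $K_0=\emptyset$, then $\|F-I\|\le\tau$.

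Near a point of $K_0$, the operator $F$ is unbounded, so $K_0\subset\Delta(F)$.

Let $x\in K_j\setminus K_0$ with $j\geq1$, and take $y_k\to x$ as in Lemma 3.2(c) for $V_j$. The operator $F'=F-\tau_j(V_j+I)$ is hemicontinuous, monotone and bounded near $x$. By Lemma 2.3, along a subsequence, $F'y_k\rightharpoonup F'x+z$ with $z\in N_C(x)$. Since $\langle z,x\rangle\ge0$, along this subsequence

$$\liminf_k\langle Fy_k-Fx,x\rangle\ge\tau_j\varepsilon_j>0 .$$

Hence $x\in\Delta(F)$.

(i) $\Rightarrow$ (ii). Let $Z$ be the closed set of points near which $F$ is unbounded. Then $Z\subset\Delta(F)$. Put $W=C\setminus Z$ and

$$\varphi(y)=\langle Fy,y\rangle .$$

The function $\varphi$ is continuous on segments and at each point outside $\Delta(F)$. If $x_k\to x$ and $Fx_k\rightharpoonup Fx+z$, then $z\in N_C(x)$, and so

$$\varphi(x_k)\to\varphi(x)+\langle z,x\rangle\ge\varphi(x). \tag{3.5}$$

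In particular, $\varphi$ is lower semicontinuous on $W$.

*Step 1. For every $x\in\Delta(F)\cap W$ there are $\varepsilon>0$ and $y_k\in S_\varepsilon$ with $y_k\to x$ and $\liminf\varphi(y_k)>\varphi(x)$.*

The argument is of Bishop–Phelps type. Choose $x_k\to x$, $x_k\ne x$, with $Fx_k\rightharpoonup Fx+z$ and $z\ne0$. By Lemma 2.3 and (C4), $\beta=\langle z,x\rangle>0$. Let $M$ bound $\|F\|$ near $x$, and fix $\delta>0$ with $\delta\|z\|<\beta$ and $2M\delta<\beta$. Put

$$s_k=\|x_k-x\|^{1/2},\qquad d_k(s)=\frac{\operatorname{dist}(x_k+sx,C)}{s}.$$

Since $C\subset\{w:\langle z,w-x\rangle\le0\}$, we have $d_k(s_k)\ge\beta/\|z\|-s_k>\delta$ for large $k$.

For $s>0$, put $y=P_C(x_k+sx)$ and $n=x_k+sx-y$. Then $\|y-x_k\|\le s\|x\|$, and (C1) gives

$$\|n\|=s\,d_k(s),\qquad\langle n,x\rangle\ge d_k(s)\|n\|. \tag{3.6}$$

Suppose first that $d_k(s)=\delta$ for some $s\in(0,s_k]$. Take the corresponding $y$ as $y_k$, and put $n_k=n/\|n\|$. Monotonicity gives $\langle Fy_k-Fx_k,sx-n\rangle\ge0$. For large $k$ we therefore have

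$$n_k\in N_C(y_k),\quad\|n_k\|\le1,\quad\langle n_k,x\rangle\ge\delta,\quad\langle Fy_k-Fx_k,x\rangle\ge-2M\delta. \tag{3.7}$$

Otherwise, by continuity, $d_k>\delta$ on $(0,s_k]$. Let $s\to0$ in (3.6), and let $n_k$ be a weak cluster point of $n/\|n\|$. By (C3), (3.7) holds with $y_k=x_k$.

In both cases $\|y_k-x_k\|\le s_k\|x\|$, so $y_k\to x$. By (3.7), $y_k\in S_{\delta/2}$ for large $k$, and

$$\liminf_k\varphi(y_k)\ge\varphi(x)+\beta-2M\delta>\varphi(x).$$

*Step 2. The set $\Delta(F)\cap W$ is a countable union of sets, each $S_\varepsilon$-thin for some $\varepsilon>0$.*

For rationals $q<q'$ and positive integers $i,j$, put $G=\{y\in W:\varphi(y)>q'\}$ and

$$K=\{x\in C:\operatorname{dist}(x,Z)\ge1/i,\ \varphi(x)\le q\}\cap\overline{G\cap S_{1/j}},$$

where $\operatorname{dist}(x,\emptyset)=\infty$. By lower semicontinuity, $G$ is open and $K$ is closed. Continuity of $\varphi$ on segments gives (T2), so $K$ is $S_{1/j}$-thin.

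The function $\varphi$ is discontinuous at each point of $K$, so $K\subset\Delta(F)\cap W$. By Step 1, these countably many sets cover $\Delta(F)\cap W$. If $F$ is locally bounded, then $Z=\emptyset$, and we have proved (ii) with $K_0=\emptyset$.

*Step 3. If $\operatorname{int}C\ne\emptyset$, then $Z$ is a countable union of $S_\rho$-thin sets for some $\rho>0$.*

Here $0\in\operatorname{int}C$ by (C2). By Lemma 2.1, there are $\rho,M_0>0$ such that the closed ball of radius $\rho$ about $0$ lies in $C$ and $\|F\|\le M_0$ on it. Then $\partial C=S_\rho$. Testing monotonicity against the points of this ball gives

$$\rho\|Fy\|\le\varphi(y)+M_0(\|y\|+\rho),\qquad y\in C. \tag{3.8}$$

By (3.5) and (3.8), $\varphi$ is lower semicontinuous on all of $C$.

Let $x\in Z$. Then $x\in\partial C$ by Lemma 2.1, and (3.8) gives $x_k\to x$ with $\varphi(x_k)\to\infty$. Let $\mu$ be the Minkowski gauge of $C$, and put $y_k=x_k/\mu(x_k)\in\partial C$. Then $y_k\to x$. Monotonicity along the ray through $x_k$ gives $\varphi(y_k)\ge\varphi(x_k)/\mu(x_k)\to\infty$.

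Hence each closed set $Z\cap\{\varphi\le m\}$ is $S_\rho$-thin, with $G=\{\varphi>m+1\}$.

*Step 4. If $\operatorname{int}C=\emptyset$, then $Z$ is $S$-thin.*

We may assume that $Z\ne\emptyset$. Since $C$ has a non-support point, it lies in no closed hyperplane. By Theorem 3.1, $Z$ is nowhere dense in $C$, and by (C2), $S$ is dense in $C$.

Let $G_m$ be the interior in $C$ of $\{\|F\|>m\}$. If an open set misses $G_m$, then $F$ is bounded on it by Lemma 3.1. Thus $Z\subset\overline{G_m}$, and the closure of $A_m=(G_m\setminus Z)\cap S$ contains $Z$.

Take $Y_m\subset A_m$ from Lemma 2.4. For $y\in Y_m$, choose a ball about $y$ of radius at most $\frac13\operatorname{dist}(y,Z)$ whose intersection with $C$ lies in $G_m$. Call it a ball of level $m$. Let $G$ be the intersection of $C$ with the union of all these open balls. Then (T1) holds.

Let $x\in Z$ and $w\in C$. Since $F$ is bounded on $[x,w]$, this segment meets balls of only finitely many levels. By Lemma 2.4(b), for each level some neighbourhood of $x$ misses all balls of that level. This proves (T2).

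Steps 2–4 give (ii). $\square$

**Corollary 3.1** *If $\operatorname{int}C\ne\emptyset$, then the sets $\Delta(F)$, for hemicontinuous monotone $F:C\to H$, are exactly the countable unions of $\partial C$-thin sets. Each is realized by a hemicontinuous, strongly monotone gradient with $\sup_C\|F-I\|$ arbitrarily small.*

*Proof* For $o\in\operatorname{int}C$ and small $\rho>0$, we have $S=S_\rho=\partial C$. $\square$

We now allow $C$ to be arbitrary. Call $x\in C$ *exceptional* if $\dim C\le1$, or if $\dim H=2$ and $C$ coincides near $x$ with a convex cone with vertex $x$.

**Theorem 3.3** *Let $C$ be any nonempty closed convex subset of $H$, and let $x\in C$.*

(a) *Every hemicontinuous monotone $F:C\to H$ is demicontinuous at $x$ if and only if $x\in\operatorname{int}C$ or $x$ is exceptional.*

(b) *Every generalized Lipschitz continuous, hemicontinuous monotone $F:C\to H$ is demicontinuous at $x$ if and only if $x$ is a non-support point or is exceptional.*

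*When the condition fails, the counterexample can be taken to be a strongly monotone gradient that is norm continuous on $C\setminus\{x\}$.*

*Proof* Interior points in (a) and non-support points in (b) are covered by Lemmas 2.1 and 2.3. If $\dim C\le1$, hemicontinuity and demicontinuity coincide.

Let $\dim C=\dim H=2$, and let $x\in\partial C$ be exceptional. Near $x$, the boundary consists of two segments issuing from $x$. Then (T1) and (T2) cannot both hold at $x$ with $\Sigma=\partial C$. By Corollary 3.1, $x\notin\Delta(F)$.

For the converses, assume that $x=0$ is neither interior nor exceptional. In particular, $\dim C\ge2$.

*Case 1. $0$ is a non-support point.* Only (a) needs proof. By (C2), $\operatorname{int}C=\emptyset$ and $S$ is dense in $C$. Since $\dim C\geq2$, Lemma 2.5 shows that $\{0\}$ is $S$-thin. Apply Lemma 3.2 with $\theta=\frac12$ and $\|n_y\|=1/\|y\|$. Then $F=I+V$ is unbounded near $0$.

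*Case 2. $0$ is a support point.* Choose a finite-dimensional subspace $E$ with $\dim E\ge\min\{3,\dim H\}$ that contains a nonzero $z\in N_C(0)$ and two linearly independent points of $C$. Let $\Pi$ be the orthogonal projection onto $E$, and put

$$\Sigma_m=\{y\in C:\|\Pi n\|\ge1/m\text{ for some }n\in N_C(y)\text{ with }\|n\|\le1\}.$$

It suffices to show that some $\Sigma_m$ satisfies the hypothesis of Lemma 2.5. Indeed, Lemma 3.2 with $\theta=\frac12$ then gives a bounded $V$ and points $y_k\to0$ with $V0=0$ and $\|\Pi Vy_k\|\ge1/m$. Since $\Pi$ has finite rank, $F=I+V$ is not demicontinuous at $0$.

Suppose, to the contrary, that each $\Sigma_m$ is covered near $0$ by a finite union $\Lambda_m$ of closed rays from $0$.

If $\dim H=2$, then $\Sigma_1=\partial C$. The rays cut a small disc into open sectors, each of which lies in $C$ or misses $C$. Since $C$ is the closure of its interior, it coincides near $0$ with a cone. Thus $0$ is exceptional, a contradiction.

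Let $\dim H\ge3$. Put $\Lambda=\bigcup_m\Lambda_m$, and let $\mathcal T$ be the closure of $\bigcup_{s>0}s^{-1}C$. Fix $e\in E\setminus\mathcal T$, and choose $m$ with $\operatorname{dist}(e,\mathcal T)\ge\|e\|/m$. For $s>0$, put $y=P_C(se)$ and $n=se-y$. By (C1) with $c=0$,

$$\frac{\|\Pi n\|}{\|n\|}\ge\frac{\|n\|}{s\|e\|}\ge\frac1m .$$

Hence $y\in\Lambda_m$ for small $s$. The sets $s^{-1}C$ increase as $s\downarrow0$, so $y/s=P_{s^{-1}C}e\to P_{\mathcal T}e$. It follows that

$$P_{\mathcal T}(E\setminus\mathcal T)\subset\Lambda. \tag{3.9}$$

Let $e_0\ne0$ be a boundary point of $\mathcal T\cap E$ relative to $E$, and let $u\in E$ be a nonzero outer normal there. Then $e_0+tu\notin\mathcal T$ for $t>0$. For small $t\ge0$, the direction of $P_{\mathcal T}(e_0+tu)$ depends continuously on $t$. By (3.9) it takes only countably many values, so it is constant. Thus $e_0\in\Lambda$.

Now remove from the unit sphere of $E$ its countable intersection with $\Lambda$. The remaining set is connected, because $\dim E\ge3$, and it misses the relative boundary of $\mathcal T\cap E$. It meets $\mathcal T$, because $\dim(\mathcal T\cap E)\ge2$. It also meets the open set $E\setminus\mathcal T$, which contains $z$. This is a contradiction. $\square$

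**Corollary 3.2** *Every hemicontinuous monotone operator $F:C\to H$ is demicontinuous on $C$ if and only if one of the following holds:*

(i) *$C=H$;*

(ii) *$\dim C\le1$;*

(iii) *$\dim H=2$ and $C$ is locally a polygon, that is, every point of $C$ is exceptional.*

*The list is unchanged if only generalized Lipschitz continuous operators are considered.*

*Proof* If $C\ne H$, then $C$ has a support point. In the plane, every boundary point is a support point. Apply Theorem 3.3. $\square$

**Remark 3.2** Apart from the exceptional points, Theorem 3.3 shows that the hypotheses of Kato's two theorems [2, 3] are necessary at each individual point. By Corollary 3.2, on every set outside the list, Theorem 3.3 of [1] applies to operators that are not demicontinuous.

## 4 Applications

We first evaluate the condition of Corollary 3.1 for three classes of sets.

**Theorem 4.1** *Let $\operatorname{int}C\ne\emptyset$, and let $\mathcal D$ be the family of all sets $\Delta(F)$ with $F:C\to H$ hemicontinuous and monotone.*

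(a) *If $\partial C$ contains no nondegenerate segment, then $\mathcal D$ consists of all $F_\sigma$ subsets of $\partial C$ that are meagre in $\partial C$.*

(b) *If $\dim H=2$, then $\mathcal D$ consists of all $F_\sigma$ subsets of $\partial C$ that are meagre in $\partial C$ and contain no exceptional point.*

(c) *If $C$ is a polyhedron in $H=\mathbb R^d$, $d\geq2$, then every member of $\mathcal D$ has surface measure zero.*

*Proof* A $\partial C$-thin set lies in $\partial C$ and is nowhere dense there. Together with Corollary 3.1 and Theorem 3.3, this gives necessity in (a) and (b).

For sufficiency, let $K\ne\emptyset$ be closed and nowhere dense in $\partial C$. In (b), assume also that $K$ has no exceptional point. We show that $K$ is $\partial C$-thin. Take $0\in\operatorname{int}C$, with gauge $\mu$. For a closed set $L$ with $K\subset L\subset\partial C$, put

$$G_L=\{y\in C:1-\mu(y)<\operatorname{dist}(y,L)^2\}.$$

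Then $G_L$ is open and $G_L\cap\partial C=\partial C\setminus L$. If $x\in K$ and $w\in\operatorname{int}C$, then for small $t\ge0$,

$$1-\mu(x+t(w-x))\ge t(1-\mu(w))\ge t^2\|w-x\|^2 .$$

Hence (T2) holds along every segment from $x$ that enters the interior. All other segments from $x$ lie in $\partial C$.

(a) Take $L=K$.

(b) Call a maximal nondegenerate segment or ray of $\partial C$ an edge. No point of $K$ is interior to an edge. For each edge with an endpoint in $K$, add to $K$ the closed subsegment starting at that endpoint whose length is the smaller of $1$ and one third of the length of the edge. Call the result $L$.

The boundary has locally finite length, so distinct edges meeting a fixed bounded set have lengths tending to zero. Thus $L$ is closed, and $G_L$ satisfies (T2).

Let $x\in K$. Since $x$ is not exceptional, one of the two boundary arcs leaving $x$ does not begin with a segment. Choose points of this arc outside $K$ that converge to $x$. If infinitely many lie outside $L$, then (T1) holds at $x$. Otherwise they lie on infinitely many distinct edges, whose midpoints lie outside $L$ and converge to $x$. Again (T1) holds.

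(c) This is a density argument of the kind used for linearly continuous functions; compare [8]. Let $K$ be $\partial C$-thin, with open set $G$. Let $\Phi$ be a facet, and identify its affine hull with $\mathbb R^{d-1}$.

For $x\in K\cap\operatorname{relint}\Phi$, the closed sets $\{u:\|u\|=1,\ [x,x+u/m]\subset\Phi\setminus G\}$ cover the unit sphere of $\mathbb R^{d-1}$. By Baire's theorem, $x+O\subset\Phi\setminus G$ for some $O$ from a fixed countable family of nonempty truncated open cones with vertex $0$.

Fix such an $O$, and put $K'=\{x\in K\cap\Phi:x+O\subset\Phi\setminus G\}$, a closed set. Suppose that $x\in K'\cap\operatorname{relint}\Phi$ is a Lebesgue density point of $K'$. Then $x-O$ meets $K'$, so $x$ belongs to $K'+O$. This set is open in $\mathbb R^{d-1}$ and misses $G$, which contradicts (T1). Hence each $K'$ is null, and so is $K$. $\square$

Finally, we turn to the mappings considered in Corollary 4.1 of [1].

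**Theorem 4.2** *Let $C$ be a nonempty closed convex subset of $H$.*

(a) *Every hemicontinuous pseudocontractive $T:C\to C$ is norm continuous at each point of a dense $G_\delta$ subset of $C$.*

(b) *If $\operatorname{int}C\ne\emptyset$, then the sets $\Delta(T)$ for such mappings are exactly the countable unions of $\partial C$-thin sets. For a closed ball, they are exactly the meagre $F_\sigma$ subsets of its sphere.*

*Proof* (a) Translate so that $0\in C$, and replace $H$ by the closed linear span of $C$. The operator $I-T$ takes its values in this span, so Theorem 3.1 applies.

(b) Since $\Delta(T)=\Delta(I-T)$, necessity follows from Corollary 3.1. Conversely, let $D$ be such a union, and let $C$ contain the closed ball of radius $\rho$ about $o$. Choose $F$ from Corollary 3.1 with $\Delta(F)=D$ and $\sup_C\|F-I\|\le\rho$. Then $Tx=o+x-Fx$ maps $C$ into $C$, is hemicontinuous and pseudocontractive, and has $\Delta(T)=D$. The last assertion follows from Theorem 4.1(a). $\square$

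**Remark 4.1** A meagre $F_\sigma$ subset of the circle can have full measure. Thus Corollary 4.1 of [1] covers self-mappings of the closed disc that are discontinuous at almost every point of the circle. On a two-dimensional convex polygon in the plane, every mapping it covers is continuous.

## 5 Conclusion

For closed convex sets with a non-support point, we characterized the sets on which a hemicontinuous monotone operator can fail to be demicontinuous. Strongly monotone gradients realize all of them. For arbitrary closed convex sets, we found all points at which demicontinuity is automatic, and we proved generic norm continuity when the set lies in no closed hyperplane.

Two questions are not settled here. One is the full description of $\Delta(F)$ when every point of $C$ is a support point. The other is the description of the sets of norm discontinuity in infinite dimensions.
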